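# Exact Maximum Likelihood Estimation of Quadratic Maps in Gaussian Noise: Chaos and Inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the exact maximum likelihood estimator (MLE) for a stationary ergodic orbit on the attractor of a quadratic map, observed with additive Gaussian noise. The map is a logistic map up to a change of location and scale from a compact set, and the true orbit takes at least three values. We show that there is a critical noise level, below which the MLE is strongly consistent. Above it, the MLE of the noise variance converges to a value that is too small. If the true location and scale are interior to their range, then above this level the MLE of the map also stays away from the true map, even when the variance is known. The critical level is positive and finite when the map has a hyperbolic attracting cycle, and it is zero when the orbit has positive entropy. With the natural stationary laws, these two cases cover almost every map. The proof employs a closing lemma that is uniform over the whole logistic family.

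*Mathematics Subject Classification (2020):* Primary 62F12; Secondary 62M09, 37E05.

*Key words:* MLE; Consistency; Stationarity; Ergodicity; Logistic map; Kneading theory.

## 1 Introduction

This paper asks whether maximizing the exact likelihood of a stationary ergodic process recovers the process, and answers the question for the simplest nonlinear time series: a quadratic recursion observed with Gaussian error. There are two findings. First, consistency is governed by a critical noise level. Second, this level is zero whenever the hidden orbit has positive entropy. Hence, when all three coefficients of a chaotic quadratic recursion are estimated, their MLE is inconsistent at every noise level, whether or not the noise variance is known. In the one-parameter logistic family, the joint MLE of the parameter and the variance is likewise inconsistent at every chaotic parameter and every noise level. Strongly consistent estimators exist in both models.

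Our starting point is Sagara (2004), who proposed to extend the theorem of Wald (1949) to the exact likelihood of a dependent process using only stationarity, ergodicity and compactness. His compactness is in total variation. Distinct stationary ergodic laws are mutually singular, so this hypothesis admits only finitely many laws of the observed process. For larger models, he suggested at the end of his Section 3.3 that a relatively compact parameter set might suffice, together with a pointwise condition (D-8) on the likelihood ratios. The model studied here has a compact parameter set and satisfies that condition at every false parameter. Unlike the examples of Bahadur (1958) and Ferguson (1982), it was not designed to defeat the MLE. It has long been a standard test case for inference on chaotic data (Berliner (1991), Pisarenko and Sornette (2004)).

The strongest positive results that we know are those of Douc, Moulines, Olsson, and van Handel (2011) for hidden Markov models and of McGoff, Mukherjee, Nobel, and Pillai (2015) for deterministic systems observed with noise. The latter prove consistency of the exact MLE under semicontinuity, mixing and large deviation conditions, which they verify for Axiom A attractors. Positive entropy is therefore not an obstacle in itself.

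The closest negative results concern other procedures. Lalley (1999) shows that homoclinic pairs prevent the recovery of the hidden orbit under Gaussian noise, and Judd (2007) studies the failure of state estimation by maximum likelihood. McGoff and Nobel (2020) study least squares with a free initial state. They prove consistency for families of zero entropy, and inconsistency under sufficiently large noise when a model of zero entropy is embedded in a family of positive entropy.

The exact likelihood integrates the hidden orbit out, which is the remedy of Kiefer and Wolfowitz (1956) for incidental parameters. We show that this remedy has no effect here. Every orbit segment of length $n$, on every attractor of the family, is close in mean square to a periodic attractor of period at most $6n$. Integrating against the stationary law of that attractor costs only a factor $6n$. Thus one real parameter can store the whole fitted trajectory, and the phenomenon of Neyman and Scott (1948) reappears in a model of fixed dimension.

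Section 2 describes the model. Section 3 states the results and their limitations. Section 4 relates the technique to earlier work. Section 5 proves the closing lemma, and Section 6 proves the theorems.

## 2 Description of the Problem

Let $f_b(x)=bx(1-x)$ on $[0,1]$, with $b\in[1,4]$. There is a compact set $A_b=f_b(A_b)$, the *attractor*, which is the $\omega$-limit set of a residual set of points (see Section 5.1). For each $b$, fix an ergodic invariant probability measure $\mu_b$ on $A_b$. If $A_b$ is a cycle, then $\mu_b$ is necessarily uniform. If $f_b$ has an absolutely continuous invariant probability measure, we call $b$ *stochastic* and take $\mu_b$ to be that measure. Otherwise the choice is arbitrary.

**Definition 2.1.** A parameter $b$ is *stable* if $f_b$ has a cycle whose multiplier has modulus less than one. It is *chaotic* if $\mu_b$ has positive entropy.

The stable parameters form an open set, on which the period is locally constant. At a stochastic parameter, the absolutely continuous measure is unique, ergodic, supported on $A_b$ and of positive entropy (Blokh and Lyubich (1991)). Lebesgue-almost every $b$ is stable or stochastic (Lyubich (2002)).

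### 2.1 Exact Maximum Likelihood Estimation

Let $H$ be a nonempty compact set of affine maps $h(x)=\alpha+\kappa x$ with $\kappa\neq0$. Its interior is taken in the $(\alpha,\kappa)$-plane. Put $\Theta=[1,4]\times H$. For $\theta=(b,h)$, define
$$F_\theta=h\circ f_b\circ h^{-1},\qquad A_\theta=h(A_b),\qquad \mu_\theta=\mu_b\circ h^{-1}.$$
We call $\theta$ stable or chaotic when $b$ is. Every real quadratic polynomial with a bounded critical orbit has this form for exactly one pair $(b,h)$. If $H$ has interior points, then all three coefficients of the polynomial are estimated. If $H=\{\mathrm{id}\}$, we have the classical logistic model.

Let $\theta_0=(b_0,h_0)$ be the true parameter and let $\sigma>0$. We observe
$$Y_t=X_t+\sigma\varepsilon_t,\qquad X_{t+1}=F_{\theta_0}(X_t),\qquad t=0,\dots,n-1,$$
where $X_0$ has law $\mu_{\theta_0}$ and the $\varepsilon_t$ are i.i.d. standard normal variables independent of $X_0$. The process $(X_t,\varepsilon_t)$ is stationary and ergodic. With $\varphi_s$ the $N(0,s^2)$ density, the exact likelihood is
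$$L_n(\theta,s)=\int\prod_{t=0}^{n-1}\varphi_s\bigl(Y_t-F_\theta^t(x)\bigr)\,\mu_\theta(dx).$$
Put $\Sigma=\{\sigma\}$ if the variance is known, and $\Sigma=(0,\infty)$ if it is estimated. Our statements cover both cases unless one is specified.

**Definition 2.2.** A sequence $(\hat\theta_n,\hat s_n)\in\Theta\times\Sigma$ is an *MLE* if
$$\log L_n(\hat\theta_n,\hat s_n)\ge\sup_{\Theta\times\Sigma}\log L_n-o(n)\quad\text{a.s.}$$
It is *consistent* if $(\hat\theta_n,\hat s_n)\to(\theta_0,\sigma)$ a.s.

This is the definition used by McGoff et al. (2015). It includes exact maximizers whenever they exist, as well as penalized maximizers whose penalty is uniformly $o(n)$. Both our positive and our negative results hold for every MLE.

Two points do not determine a quadratic polynomial, so we assume the following throughout.

**Assumption 2.1.** The support of $\mu_{\theta_0}$ contains at least three points.

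This holds automatically if $b_0$ is chaotic, or if $b_0$ is stable and $b_0>1+\sqrt6$.

### 2.2 Critical Noise Level

For real sequences, write $\langle u,v\rangle_n=n^{-1}\sum_{t<n}u_tv_t$ and $\|u\|_n^2=\langle u,u\rangle_n$. Let $\mathscr Z(\theta)$ be the set of $F_\theta$-orbits in $A_\theta$, and let $\mathscr Z=\bigcup_\theta\mathscr Z(\theta)$. These sequences are uniformly bounded. Define
$$r_n(\theta)=\min_{z\in\mathscr Z(\theta)}\|Y-z\|_n^2,\qquad r_n=\inf_{\theta\in\Theta}r_n(\theta).$$

The process $nr_n$ is superadditive. By Kingman's ergodic theorem, $r_n$ converges a.s. to a constant $r$. We have $r\le\sigma^2$ because $X\in\mathscr Z$, and $r>0$ because $\mathscr Z$ is bounded while $Y_0$ is not. The *gain from overfitting* is
$$G(\sigma):=\sigma^2-r=\lim_{n\to\infty}\ \sup_{z\in\mathscr Z}\bigl\{2\sigma\langle\varepsilon,z-X\rangle_n-\|z-X\|_n^2\bigr\}\quad\text{a.s.}\tag{2.1}$$
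The last expression shows that $G$ is nonnegative and convex on $[0,\infty)$, with $G(0)=0$. Hence $G$ is nondecreasing.

**Definition 2.3.** The *critical noise level* of $\theta_0$ is $\sigma_c=\sup\{\sigma\ge0\mid G(\sigma)=0\}$.

Finally, let $m=EX_0$ and put
$$V(\theta)=\bigl(m-h(0)\bigr)\bigl(h(1-1/b)-m\bigr).$$
The points $h(0)$ and $h(1-1/b)$ are the fixed points of $F_\theta$. We shall see that $V(\theta)$ is the variance of any stationary $F_\theta$-orbit with mean $m$.

## 3 Main Results

We first show that $\sigma_c$ separates consistency from inconsistency. We then locate $\sigma_c$, and finally examine two natural restrictions of the estimation set.

### 3.1 Consistency and Inconsistency of the MLE

**Theorem 3.1.** *Every MLE satisfies $r_n(\hat\theta_n)\to\sigma^2-G(\sigma)$ a.s. If the variance is estimated, then also*
$$\hat s_n^2\to\sigma^2-G(\sigma)\quad\text{a.s.}$$

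**Theorem 3.2.** (i) *If $\sigma<\sigma_c$, then every MLE is consistent.*

(ii) *Let $\sigma>\sigma_c$. For every MLE, with probability one, no limit point $\theta^*=(b^*,h^*)$ of $\hat\theta_n$ is stable, and every limit point with $h^*$ interior to $H$ satisfies*
$$V(\theta^*)=V(\theta_0)+G(\sigma)>V(\theta_0).\tag{3.1}$$

(iii) *Let $\sigma>\sigma_c$. Suppose that the variance is estimated, or that $h_0$ is interior to $H$, or that $\theta_0$ is stable. For every MLE, with probability one, $(\theta_0,\sigma)$ is not a limit point of $(\hat\theta_n,\hat s_n)$, and the true law of $(Y_0,Y_1)$ is not a weak limit point of its fitted laws.*

Identity (3.1) says that the variance removed from the noise is added, in full, to the fitted signal.

### 3.2 Stable and Chaotic Maps

**Theorem 3.3.** (i) *If $\theta_0$ is chaotic, then $\sigma_c=0$.*

(ii) *If $\theta_0$ is stable, then $\sigma_c>0$.*

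(iii) *In all cases $\sigma_c<\infty$. Moreover, for every $\sigma>0$ and $h_0\in H$, there is a nonempty open interval of stable parameters $b_0>1+\sqrt6$ on which $\sigma_c<\sigma$.*

Together with Lyubich's theorem, this gives the following alternative.

**Corollary 3.1.** *Suppose that the variance is estimated or that $h_0$ is interior to $H$. For Lebesgue-almost every $b_0\in(1+\sqrt6,4]$, exactly one of the following holds:*

(i) *$b_0$ is stable, $0<\sigma_c<\infty$, and every MLE is consistent for $\sigma<\sigma_c$ and inconsistent for $\sigma>\sigma_c$.*

(ii) *$b_0$ is chaotic, and every MLE is inconsistent for every $\sigma>0$.*

*If $h_0$ is interior to $H$, the inconsistency holds for $\hat\theta_n$ itself.*

Theorems 3.2 and 3.3 also apply to the logistic model with known variance, where $b$ is the only unknown. At every noise level, they give an interval of true parameters on which every MLE of $b$ is inconsistent.

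**Remark 3.1.** The failure belongs to the method. By Lemma 6.1(ii) below, a minimum distance fit to the empirical law of the pairs $(Y_t,Y_{t+1})$ is strongly consistent at every noise level. The same lemma shows that each $\theta\neq\theta_0$ gives a law different from the true one, hence singular to it. Therefore $L_n(\theta,\sigma)/L_n(\theta_0,\sigma)\to0$ a.s., which gives Sagara's condition (D-8). Integrability is not at fault either, since $|\log\varphi_\sigma(Y_0-x)|$ is bounded by a multiple of $1+Y_0^2$, uniformly over the attractors. What the model lacks is regular dependence of $\mu_\theta$ on $\theta$.

### 3.3 Restricted Estimation Sets

One might try to remove the periodic attractors from the model, or to search only near the true parameter. Neither restriction restores consistency.

**Theorem 3.4.** (i) *Let $\sigma>\sigma_c$, and let $B\subset[1,4]$ contain all stochastic parameters. Any sequence that maximizes $\log L_n$ over $B\times H\times\Sigma$ up to $o(n)$ is an MLE in the sense of Definition 2.2.*

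(ii) *Let $\theta_0$ be chaotic, let $h_0$ be interior to $H$, and let $N$ be any fixed neighborhood of $\theta_0$ in $\Theta$. For every $\sigma>0$, if $(\hat\theta_n,\hat s_n)$ maximizes $\log L_n$ over $N\times\Sigma$ up to $o(n)$, then a.s. $\theta_0$ is not a limit point of $\hat\theta_n$.*

**Remark 3.2.** Three questions are not settled here. We do not determine the behavior of $\hat\theta_n$ at $\sigma=\sigma_c$. We do not decide whether $\sigma_c>0$ on the null set of parameters that are neither stable nor chaotic. Finally, when $H=\{\mathrm{id}\}$ and $b_0$ is chaotic, we prove that the joint estimator of $(b_0,\sigma)$ is inconsistent, but we make no claim about the estimator of $b_0$ alone.

## 4 Comments on the Technique

Sagara (2004) combines Birkhoff's theorem with martingale convergence to eliminate each fixed alternative. The alternatives that win in our model change with the sample, and three arguments are needed to exhibit them.

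The first is the closing lemma, Proposition 5.1. The idea of prescribing the statistics of a quadratic map through its kneading sequence is due to Hofbauer and Keller (1990). Thunberg (2001) approximates invariant measures of certain chaotic maps by periodic attractors of nearby maps. Approximation of measures is not enough for a likelihood calculation. We need to approximate a given orbit segment, in its given order, by a cycle of subexponential period, and to do so uniformly in the parameter. We obtain this by closing a walk in a graph of short words.

The second argument shows that a chaotic map fits noise at a positive rate. It uses pairs of orbits that agree in the future and are asymptotic in the past, which is the mechanism of Lalley (1999). The backward contraction is the unstable manifold construction of Ledrappier (1981), whose short proof we include. The subadditive limit in (2.1), and the observation that large noise favors a family of positive entropy, appear in the work of McGoff and Nobel (2020) on least squares.

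The third argument passes from overfitting to an error in the map. For a quadratic recursion, the mean of an orbit determines its variance. The normal equations for location and scale force the fitted orbit to have the correct mean and too large a variance, so it cannot belong to the true map. No expansion in $\sigma$ is involved, which is why the conclusion holds at every noise level.

## 5 Closing Orbits by Periodic Attractors

### 5.1 Facts on the Logistic Family

The *itinerary* of $x$ records $\mathsf L$, $\mathsf C$ or $\mathsf R$ according as $f_b^t(x)$ is less than, equal to or greater than $1/2$. It stops at the first $\mathsf C$. Sequences are compared at their first difference by $\mathsf L<\mathsf C<\mathsf R$, with the order reversed after an odd number of $\mathsf R$'s. The itinerary is nondecreasing in $x$.

The *kneading sequence* $K(b)$ is the itinerary of the critical value $f_b(1/2)$. It is *maximal*, meaning that none of its shifts exceeds it. A *periodic* sequence always means an infinite periodic sequence of $\mathsf L$'s and $\mathsf R$'s.

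A *code* of $x$ is a sequence $S\in\{\mathsf L,\mathsf R\}^{\mathbb N}$ such that $f_b^t(x)\le1/2$ when $S_t=\mathsf L$ and $f_b^t(x)\ge1/2$ when $S_t=\mathsf R$. The points with code $S$ form a closed interval $I_b(S)$, possibly empty or degenerate, on which all iterates are injective. Only countably many points have more than one code.

We use the following published facts. General references are Collet and Eckmann (1980) and de Melo and van Strien (1993).

**(Q-1)** (Singer (1978), Guckenheimer (1979).) If $f_b$ has a cycle with multiplier of modulus at most one, then $A_b$ is that cycle. If its period is $q$, the itinerary of one of its points shares its first $q-1$ symbols with $K(b)$, and none of these is $\mathsf C$. If there is no such cycle, then $1/2\in A_b$ and there are two possibilities:

- $A_b$ is a Cantor set on which $f_b$ has zero entropy.
- $A_b$ is a union of $p$ cyclically permuted closed intervals. For each such interval $T$, every nondegenerate subinterval of $T$ is mapped onto $T$ by some iterate of $f_b^p$.

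**(Q-2)** (Collet and Eckmann (1980, Section III.1).) Every maximal sequence strictly between $K(2)=\mathsf C$ and $K(4)=\mathsf{RL}^\infty$ equals $K(b)$ for some $b\in(2,4)$.

**(Q-3)** The sequence $K(b)$ is nondecreasing in $b$ (Milnor and Thurston (1988)). The stable parameters are dense (Graczyk and Świątek (1997), Lyubich (1997)), and hence so are the parameters with periodic $K(b)$.

**(Q-4)** If $A_b$ is a cycle of period $q\ge2$, there is a stochastic parameter $b''$ such that $K(b'')$ and $K(b)$ share their first $q-1$ symbols, and $A_{b''}$ is a union of $q$ cyclically permuted intervals with disjoint interiors. One of these contains $1/2$ in its interior.

In (Q-4), $b''$ is the upper endpoint of the renormalization window of period $q$. It is stochastic by Misiurewicz (1981), because its critical orbit lands on a repelling cycle. This fact is used only for Theorem 3.4(i).

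We also use the *minimum principle* for maps with negative Schwarzian derivative. If an iterate $g$ of $f_b$ has no critical point on $[x,y]$, then $|g'|>\min\{|g'(x)|,|g'(y)|\}$ on $(x,y)$.

### 5.2 A Uniform Closing Lemma

**Lemma 5.1.** *If $K(b)$ has period $p$, then $A_b$ is a cycle of period at most $2p$ that contains a point with code $K(b)$.*

*Proof.* The map $g=f_b^{2p}$ sends $I_b(K(b))$ increasingly into itself. The critical value lies in this interval. It is not fixed by $g$, since otherwise its only preimage $1/2$ would be periodic and $K(b)$ would contain $\mathsf C$. Its $g$-orbit therefore converges strictly monotonically to a fixed point $x$ in the interval, and $0\le g'(x)\le1$. Apply (Q-1). ∎

In the next two lemmas, $n$ may run through any infinite set of integers.

**Lemma 5.2.** *Suppose that $b_n$ and $b_n'$ converge to different limits, and that $K(b_n)$ and $K(b_n')$ share initial words whose lengths tend to infinity. Then there is a parameter $\beta$ strictly between the limits such that $K(\beta)$ is periodic and $K(\max\{b_n,b_n'\})=K(\beta)$ for all large $n$.*

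*Proof.* By (Q-3), choose $\beta$ strictly between the limits with $K=K(\beta)$ periodic, say of period $q$. Put $K'=K(\max\{b_n,b_n'\})$. For large $n$, monotonicity shows that $K'\ge K$ and that $K'$ and $K$ share their first $2q$ symbols. Call this word $W$. It contains an even number of $\mathsf R$'s, and $K=WK$.

Write $K'=WK''$, and suppose that $K'>K$, with the first difference at position $j$. Then $K''>K$, with the first difference at position $j-2q$. Since $K'$ agrees with $K$ through that position, $K''>K'$. This contradicts the maximality of $K'$. ∎

**Lemma 5.3.** *Let $b_n$ and $b_n'$ converge to the same parameter $\beta$, which is not stable. Suppose that $x_n$ and $x_n'$ have codes, under $f_{b_n}$ and $f_{b_n'}$ respectively, that differ in $o(n)$ of their first $n$ positions. Then*
$$\frac1n\sum_{t<n}\bigl(f_{b_n}^t(x_n)-f_{b_n'}^t(x_n')\bigr)^2\to0.$$

*Proof.* We first show that any two points $x,x'$ with a common $f_\beta$-code $S$ satisfy
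$$f_\beta^t(x)-f_\beta^t(x')\to0.\tag{5.1}$$
Let $I_t$ be the interval of points whose code is the $t$-th shift of $S$. It contains both $f_\beta^t(x)$ and $f_\beta^t(x')$. If $S$ is not eventually periodic, the intervals $I_t$ have disjoint interiors, so their lengths tend to zero.

Otherwise, some iterate $g$ of $f_\beta$ maps some $I_t$ increasingly into itself. Every critical point of $g$ in $(0,1)$ is a turning point, so none is interior to $I_t$. Suppose that $g$ had two fixed points in $I_t$. Since $\beta$ is not stable, $g'\ge1$ at both. The minimum principle would give $g'>1$ between them, contrary to the mean value theorem. Thus $g$ has one fixed point in $I_t$, and all its orbits in $I_t$ converge to that point. This proves (5.1).

Now consider the empirical measures, over $t<n$, of the quadruples consisting of the two orbit points at time $t$ and their shifted codes. Any weak limit $\pi$ is invariant under the product of two copies of $f_\beta$ and two shifts. Being a code is a closed condition on the parameter, the point and the sequence. Hence, $\pi$-a.s., the two sequences are $f_\beta$-codes of the two points. Their first symbols agree $\pi$-a.s., and by invariance so do all their symbols. Invariance and (5.1) give
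$$\int(x-x')^2\,d\pi=\lim_{t\to\infty}\int\bigl(f_\beta^t(x)-f_\beta^t(x')\bigr)^2\,d\pi=0.\qquad∎$$

**Proposition 5.1.** *There are numbers $\delta_n\to0$ with the following property. For every $b\in[1,4]$ and $x\in A_b$, there exist $b'\in[1,4]$ and $x'\in A_{b'}$ such that $A_{b'}$ is a cycle of period at most $6n$ and*
$$|b-b'|\le\delta_n,\qquad\frac1n\sum_{t<n}\bigl(f_b^t(x)-f_{b'}^t(x')\bigr)^2\le\delta_n.$$

*Proof.* Suppose not. Then there are $\eta>0$ and, for infinitely many $n$, pairs $(b_n,x_n)$ that admit no such approximation with error $\eta$. In particular, $A_{b_n}$ is not a cycle of period at most $6n$. Passing to a subsequence, we may assume that $b_n$ converges. Its limit is not stable.

*Step 1: A graph of words.* Put $k=\lfloor\log_2n\rfloor$. Choose a point $y$ whose $f_{b_n}$-orbit avoids $1/2$ and has $\omega$-limit set $A_{b_n}$. Let $\mathscr W$ be the set of words of length $k$ that occur infinitely often in its itinerary. Draw an edge from $W$ to $W'$ if the last $k-1$ symbols of $W$ are the first $k-1$ symbols of $W'$. This graph has at most $n$ vertices. It is strongly connected, because a tail of the itinerary of $y$ is a walk that visits every vertex infinitely often.

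Every point of $A_{b_n}$ has a code all of whose words of length $k$ belong to $\mathscr W$. To obtain one, approach the point along the orbit of $y$ and take a subsequential limit of the itineraries.

Let $W^*$ consist of the first $k$ symbols of $K(b_n)$. By (Q-1), $W^*$ contains no $\mathsf C$ and begins the itinerary of a point of $A_{b_n}$. Hence $W^*\in\mathscr W$. It is the largest word in $\mathscr W$, because no image under $f_{b_n}$ exceeds the critical value. It begins with $\mathsf R$, because $A_{b_n}$ is not a fixed point and so $b_n>3$.

*Step 2: A periodic kneading sequence.* Follow such a code of $x_n$ for $n$ steps in the graph. Continue by a shortest path to $W^*$, and then by a shortest path to the initial vertex. This closed walk has length $p$ with $n\le p\le3n$. It defines a $p$-periodic sequence $S$ whose first $n$ symbols agree with the code of $x_n$. All words of length $k$ in $S$ belong to $\mathscr W$, and one of them is $W^*$.

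The largest shift $S^*$ of $S$ is therefore a maximal periodic sequence beginning with $W^*$. By (Q-2), it is a kneading sequence. Among the parameters with kneading sequence $S^*$, choose $b_n'$ so that $|b_n'-b_n|$ is within $1/n$ of its infimum. By Lemma 5.1, $A_{b_n'}$ is a cycle of period at most $6n$, and it contains a point $x_n'$ with code $S$.

*Step 3: The parameters are close.* Suppose that $b_n'-b_n$ does not tend to zero. The two kneading sequences share $W^*$, so along a subsequence Lemma 5.2 applies and provides a parameter $\beta$.

If $b_n$ has the larger limit, then $K(b_n)=K(\beta)$ for large $n$. By Lemma 5.1, $A_{b_n}$ is then a cycle of bounded period, which was excluded. If $b_n'$ has the larger limit, then $K(\beta)=S^*$ for large $n$. But $\beta$ is closer to $b_n$ than $b_n'$ is, by an amount bounded away from zero. This contradicts the choice of $b_n'$.

Thus $b_n'-b_n\to0$. Lemma 5.3 now shows that $(b_n',x_n')$ approximates $(b_n,x_n)$ with error less than $\eta$ for large $n$, a contradiction. ∎

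**Lemma 5.4.** *Suppose that $A_{b_n'}$ is a cycle of period $q_n\to\infty$, and let $x_n'\in A_{b_n'}$. There are stochastic parameters $b_n''$ and intervals $T_n$ such that $\mu_{b_n''}(T_n)\ge1/q_n$ and*
$$\sup_{x\in T_n}\frac1n\sum_{t<n}\bigl(f_{b_n''}^t(x)-f_{b_n'}^t(x_n')\bigr)^2\to0.$$

*Proof.* Take $b_n''$ from (Q-4). By invariance, the $q_n$ intervals of its attractor have equal measure, which is at least $1/q_n$. The $q_n-1$ intervals following the central one lie on the sides of $1/2$ prescribed by the first $q_n-1$ symbols of $K(b_n')$. By (Q-1), the same is true of $q_n-1$ consecutive points of the cycle. Hence one of the intervals, $T_n$, consists of points with a code that differs from a code of $x_n'$ in at most $n/q_n+1$ of the first $n$ positions.

Consider any subsequence along which $b_n'$ and $b_n''$ converge. Neither attractor is a cycle of bounded period, so Lemmas 5.1 and 5.2 show that the limits coincide. The common limit is not stable, since $q_n\to\infty$. Apply Lemma 5.3 to points attaining the supremum. ∎

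## 6 Proofs of the Theorems

### 6.1 Preliminary Lemmas

Put $d(\theta,\theta')=\|F_\theta-F_{\theta'}\|_{L^2(\mu_{\theta_0})}$. By Assumption 2.1 and compactness, this is a metric inducing the topology of $\Theta$. For $\theta=(b,h)$, $s\ge0$ and a probability measure $\nu$ on $h([0,1])$, let $Q(\theta,s,\nu)$ be the law of $(x,F_\theta(x))$ under $\nu$, convolved with $N(0,s^2I_2)$.

**Lemma 6.1.** (i) *There is a constant $M$ such that, a.s., $d(\theta,\theta_0)\le M\|z-X\|_n+o(1)$ uniformly in $\theta\in\Theta$ and $z\in\mathscr Z(\theta)$.*

(ii) *If $Q(\theta_n,s_n,\nu_n)$ converges weakly to the true law of $(Y_0,Y_1)$, then $(\theta_n,s_n)\to(\theta_0,\sigma)$.*

(iii) *Almost surely, for every $q$, $\langle\varepsilon,z-X\rangle_n\to0$ uniformly over the $q$-periodic sequences $z\in\mathscr Z$.*

*Proof.* (i) We have
$$(F_\theta-F_{\theta_0})(X_t)=F_\theta(X_t)-F_\theta(z_t)+z_{t+1}-X_{t+1}.$$
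The maps $F_\theta$ are uniformly Lipschitz on bounded sets, so the right side has $\|\cdot\|_n$-norm at most $M\|z-X\|_n+O(n^{-1/2})$. The norm of the left side converges to $d(\theta,\theta_0)$ uniformly in $\theta$, by the ergodic theorem for the first four moments of $X$.

(ii) Tightness bounds $s_n$. Let $(\theta,s,\nu)$ be any limit point of the triples. Then $Q(\theta,s,\nu)=Q(\theta_0,\sigma,\mu_{\theta_0})$. Cancel the smaller Gaussian factor from the two characteristic functions. A compactly supported law has no nondegenerate Gaussian factor, so $s=\sigma$. It follows that $\nu=\mu_{\theta_0}$ and $d(\theta,\theta_0)=0$.

(iii) Apply the strong law of large numbers to $\varepsilon_t$ on each residue class modulo $q$, and the ergodic theorem to $\varepsilon_tX_t$. ∎

**Lemma 6.2.** *The following holds with probability one. Suppose that, along a subsequence, $\theta_n\to\theta^*=(b^*,h^*)$ with $h^*$ interior to $H$, and $r_n(\theta_n)\to\sigma^2-g$. Suppose also that $r_n(\theta_n)\le\inf_{\theta\in N}r_n(\theta)+o(1)$ for some neighborhood $N$ of $\theta^*$. Then $V(\theta^*)=V(\theta_0)+g$.*

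*Proof.* For $\theta=(b,h)$ we have
$$F_\theta(x)-x=-\frac b\kappa\bigl(x-h(0)\bigr)\bigl(x-h(1-1/b)\bigr).\tag{6.1}$$
Integrating this at $\theta_0$ against $\mu_{\theta_0}$ gives $\operatorname{Var}X_0=V(\theta_0)$.

Let $z=z^{(n)}$ attain $r_n(\theta_n)$. For fixed small $u$ and $v$, the sequence $(1+u)z+v$ is an orbit on the attractor of a parameter in $N$, for all large $n$. Therefore
$$2u\langle Y-z,z\rangle_n+2v\langle Y-z,1\rangle_n\le\|uz+v\|_n^2+o(1).$$
Letting $n\to\infty$, and then $u,v\to0$ with either sign, we obtain
$$\langle Y-z,1\rangle_n\to0,\qquad\langle Y-z,z\rangle_n\to0.$$
The empirical mean of $z$ thus tends to $m$, and its empirical variance tends to
$$\operatorname{Var}Y_0-(\sigma^2-g)=V(\theta_0)+g.$$
On the other hand, the average of (6.1) along $z$ is $(z_n-z_0)/n\to0$. Since the empirical mean tends to $m$, this shows that the empirical variance tends to $V(\theta^*)$. ∎

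**Lemma 6.3.** *If $\theta_0$ is chaotic, then for every $\sigma>0$ there is a constant $g>0$ such that $\limsup_n r_n(\theta_0)\le\sigma^2-g$ a.s.*

*Proof.* After an affine change of the observations, we may assume that $h_0=\mathrm{id}$. Write $f,A,\mu$ for the true map, attractor and measure. Extend $X$ and $\varepsilon$ to independent two-sided stationary ergodic processes. Positive entropy implies that $\mu$ has no atoms and that $A$ is a union of intervals as in (Q-1). By the inequality of Ruelle (1978), the entropy is at most $\max\{\lambda,0\}$, where $\lambda=\int\log|f'|\,d\mu$. Hence $\lambda>0$ and $\log|f'|$ is integrable.

*Step 1: Backward contraction.* Put $\gamma=\lambda/3$. By the ergodic theorem, there is a constant $M$ such that, with positive probability,
$$|(f^k)'(X_{-k})|\ge M^{-1}e^{2\gamma k},\qquad f'(X_{-k})^2\ge M^{-1}e^{-\gamma k}\qquad(k\ge0).\tag{6.2}$$
We claim that for sufficiently small $\rho>0$, on this event, every $z_0$ with $|z_0-X_0|\le\rho$ has a backward orbit satisfying
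$$|z_{-k}-X_{-k}|\le\frac{2\rho}{|(f^k)'(X_{-k})|}\le w_k:=2\rho Me^{-2\gamma k}.\tag{6.3}$$

If $16|\Delta|\le f'(x)^2$, the quadratic equation $f(x+\xi)=f(x)+\Delta$ has a root with $|\xi|\le2|\Delta|/|f'(x)|$. Since $f'(x)\xi=\Delta+b_0\xi^2$, this root satisfies
$$|\xi|\le\frac{|\Delta|}{|f'(x)|}\Bigl(1+\frac{16|\Delta|}{f'(x)^2}\Bigr).$$
Apply this successively at $x=X_{-1},X_{-2},\dots$. If (6.3) holds through step $k-1$, then at step $k$
$$16|\Delta|/f'(x)^2\le32\rho M^2e^{2\gamma}e^{-\gamma k}.$$
For small $\rho$, the sum of these bounds is at most $\log2$. Every step is then possible, and the product of the correction factors is at most $2$. This proves (6.3) by induction.

*Step 2: Returning to the true orbit.* Almost surely, $X_0$ is interior to one of the intervals $T$ of $A$. For small $\rho$, the interval $J_0=[X_0+\rho/2,X_0+\rho]$ lies in $T$. By (Q-1), $f^j(J_0)=T$ for some positive multiple $j$ of the number of intervals, and $X_j$ is a.s. interior to $T$. We may therefore fix constants $\rho,\rho'>0$ and $j\ge1$ such that, with positive probability, the conclusion of Step 1 holds and
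$$J_0\subset A,\qquad f^j(J_0)\supset[X_j-\rho',X_j+\rho'].\tag{6.4}$$

Choose $\ell$ with $w_\ell\le\rho'$. The nonperiodic points have full measure, and they are covered by countably many intervals $U$ with $U\cap f^i(U)=\emptyset$ for $1\le i\le j+\ell$. Intersect the preceding event with $\{X_0\in U\}$ for a suitable $U$. We obtain an event $\mathcal E$ of positive probability, depending only on $X$, whose times of occurrence are more than $j+\ell$ apart.

*Step 3: Following large values of the noise.* Define the integrable stationary sequence
$$\Gamma_\tau=\sigma\rho\,\varepsilon_\tau-j-2\sigma\sum_{i=1}^{j-1}|\varepsilon_{\tau+i}|-\sum_{k\ge1}\bigl(2\sigma w_k|\varepsilon_{\tau-k}|+w_k^2\bigr).$$
Since $\varepsilon_\tau$ is unbounded above and independent of the other terms, $E\Gamma_0^+>0$. Let $\tau_1<\dots<\tau_J$ be the times in $[0,n-j]$ at which $\mathcal E$ occurs and $\Gamma_\tau>0$. Almost surely, such times exist for large $n$, and $\tau_1$ does not depend on $n$.

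We construct an orbit $z$ backwards, starting with $z_t=X_t$ for $t\ge\tau_J+j$. Suppose that $z_{\tau_i+j}$ is within $\rho'$ of $X_{\tau_i+j}$. By (6.4), it has an $f^j$-preimage
$$z_{\tau_i}\in[X_{\tau_i}+\rho/2,\,X_{\tau_i}+\rho]\subset A.$$
If $i>1$, continue backwards by (6.3) to time $\tau_{i-1}+j$. This takes more than $\ell$ steps, so the error there is at most $\rho'$ and the construction can be repeated. From time $\tau_1$, extend backwards inside $A$, using $f(A)=A$. Then $z\in\mathscr Z(\theta_0)$.

Put $D=z-X$. We have $|D_t|\le1$, $D_{\tau_i}\ge\rho/2$ and $\varepsilon_{\tau_i}>0$. Together with (6.3), these bounds give
$$\sum_{t<n}(2\sigma\varepsilon_tD_t-D_t^2)\ge\sum_{i=1}^J\Gamma_{\tau_i}-\sum_{0\le t<\tau_1}(2\sigma|\varepsilon_t|+1).$$
The left side equals $n(\sigma^2\|\varepsilon\|_n^2-\|Y-z\|_n^2)$. Divide by $n$ and apply the ergodic theorem. The lemma follows with $g=P(\mathcal E)\,E\Gamma_0^+$. ∎

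### 6.2 Proof of Theorem 3.1

Put $\psi_n(\theta,s)=-\frac2n\log L_n(\theta,s)-\log2\pi$. Since $\mu_\theta$ is a probability measure on $A_\theta$,
$$\psi_n(\theta,s)\ge\log s^2+r_n(\theta)/s^2.\tag{6.5}$$

Choose $z\in\mathscr Z$ with $\|Y-z\|_n^2\le r_n+1/n$. Apply Proposition 5.1 to it, keeping its affine map fixed. Since $H$ is compact, we obtain $\theta_n'\in\Theta$ and an orbit $z'\in\mathscr Z(\theta_n')$ of period at most $6n$ such that $\|z-z'\|_n\to0$. Thus $\|Y-z'\|_n^2\to r$ a.s. The point $z_0'$ has $\mu_{\theta_n'}$-measure at least $1/(6n)$, and hence
$$\psi_n(\theta_n',s)\le\log s^2+\frac{\|Y-z'\|_n^2}{s^2}+\frac{2\log(6n)}n.\tag{6.6}$$

If the variance is known, (6.5) and (6.6) give $r_n(\hat\theta_n)\le r+o(1)$. The reverse inequality follows from $r_n(\hat\theta_n)\ge r_n$.

If the variance is estimated, take $s^2=r$ in (6.6) and put $u_n=r_n(\hat\theta_n)/\hat s_n^2$. We obtain
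$$\log\frac{r_n(\hat\theta_n)}r+(u_n-1-\log u_n)\le o(1).$$
The first term is at least $-o(1)$ and the second is nonnegative. Both therefore tend to zero. Hence $r_n(\hat\theta_n)\to r$ and $u_n\to1$. ∎

### 6.3 Proof of Theorem 3.2

Let $z$ attain $r_n(\hat\theta_n)$, and put $D=z-X$. By Theorem 3.1,
$$2\sigma\langle\varepsilon,D\rangle_n-\|D\|_n^2\to G(\sigma)\quad\text{a.s.}\tag{6.7}$$

(i) Fix $\sigma'\in(\sigma,\sigma_c)$. Since $G(\sigma')=0$, formula (2.1) gives
$$2\sigma'\langle\varepsilon,D\rangle_n-\|D\|_n^2\le o(1).$$
Subtracting $\sigma'/\sigma$ times (6.7), whose limit is zero, yields $(\sigma'/\sigma-1)\|D\|_n^2\le o(1)$. Lemma 6.1(i) gives $\hat\theta_n\to\theta_0$, and Theorem 3.1 gives $\hat s_n\to\sigma$.

(ii) Here $G(\sigma)>0$. If a subsequence of $\hat\theta_n$ converged to a stable parameter, the corresponding orbits $z$ would eventually have a fixed period. By Lemma 6.1(iii), the left side of (6.7) would then be at most $o(1)$, a contradiction. Identity (3.1) follows from Theorem 3.1 and Lemma 6.2, with $N=\Theta$.

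(iii) The assertion about $(\theta_0,\sigma)$ follows from Theorem 3.1 when the variance is estimated, and from (ii) in the other two cases. The assertion about the laws then follows from Lemma 6.1(ii). ∎

### 6.4 Proof of Theorem 3.3

(i) Lemma 6.3 gives $G(\sigma)>0$ for every $\sigma>0$.

(ii) Suppose that $\sigma>\sigma_c$, and take any MLE. By (6.7) and the Cauchy–Schwarz inequality, $\|D\|_n\le2\sigma+o(1)$. By Lemma 6.1(i), every limit point of $\hat\theta_n$ lies within distance $2M\sigma$ of $\theta_0$. None is stable, by Theorem 3.2(ii). Since $\theta_0$ has a neighborhood of stable parameters, this bounds $\sigma$ away from zero.

(iii) Write $h_0(x)=\alpha+\kappa x$. By the symmetry of the noise, it suffices to treat $\kappa>0$. Fix $u>2$, and put $\chi_t=\mathbf 1\{\varepsilon_t>u\}$ and $\pi_u=E\chi_0$.

The attractor of $f_4$ is $[0,1]$, and every sequence is a code for $f_4$. Choose an $f_4$-orbit $\zeta$ whose code is $\mathsf R$ exactly when $\chi_t=1$. Since $f_4(x)\ge2x$ on $[0,1/2]$, we have $\zeta_t\le2^{-k}$ if the next $\mathsf R$ occurs at time $t+k$. Consequently,
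$$\varepsilon_t\zeta_t\ge\frac u2\chi_t-|\varepsilon_t|\sum_{k\ge1}2^{-k}\chi_{t+k},\qquad\zeta_t^2\le\sum_{k\ge0}4^{-k}\chi_{t+k}.$$
Insert $z=h_0(\zeta)$ in (2.1), and use $(x-y)^2\le x^2+y^2$ for $x,y\ge0$. The ergodic theorem gives
$$G(\sigma)\ge\pi_u\Bigl(\sigma\kappa(u-2)-\frac43\kappa^2\Bigr)-\kappa^2\int x^2\,\mu_{b_0}(dx).\tag{6.8}$$
This is positive for large $\sigma$, so $\sigma_c<\infty$.

Now fix $\sigma>0$, and choose $u$ so that the first term on the right of (6.8) is positive. By (Q-2), for each $q\ge3$ there is a parameter $b>3$ with $K(b)=\mathsf{RL}^{q-2}\mathsf C$. Its attractor is a cycle of period $q$ through $1/2$. Each point of this cycle below $1/2$ is at most $2/3$ of its successor, so $\int x^2\,d\mu_b<2/q$. This inequality persists on an open interval of stable parameters of period $q$. For large $q$, (6.8) gives $G(\sigma)>0$ on that interval. Since the convex function $G$ is continuous on $(0,\infty)$, we conclude that $\sigma_c<\sigma$ there. ∎

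### 6.5 Proof of Theorem 3.4

(i) The periodic orbits $z'$ in Section 6.2 satisfy $\|Y-z'\|_n^2\to\sigma^2-G(\sigma)<\sigma^2$. By Lemma 6.1(iii), their periods tend to infinity. Lemma 5.4 replaces $\theta_n'$ by a stochastic parameter, and the atom $z_0'$ by an interval of measure at least $1/(6n)$. The orbits starting in that interval are uniformly $o(1)$-close to $z'$ in $\|\cdot\|_n$. Thus (6.6) holds at this stochastic parameter, with $r+o(1)$ in place of $\|Y-z'\|_n^2$. Comparison with (6.5) shows that the restricted and unrestricted suprema of $\log L_n$ differ by $o(n)$.

(ii) Choose a closed neighborhood $N_0$ of $\theta_0$ contained in the interior of $N$. Proposition 5.1 moves parameters by at most $\delta_n$, so for large $n$ it moves those of $N_0$ into $N$. Put $a_n=\inf_{\theta\in N_0}r_n(\theta)$, which is eventually bounded away from zero and infinity. Repeat the argument of Section 6.2 with $a_n$ in place of $r_n$, taking $s^2=a_n$ if the variance is estimated. It gives
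$$r_n(\hat\theta_n)\le a_n+o(1)\le r_n(\theta_0)+o(1).$$
Suppose that $\hat\theta_n\to\theta_0$ along a subsequence. By Lemma 6.3, a further subsequence satisfies $r_n(\hat\theta_n)\to\sigma^2-g$ with $g>0$. Lemma 6.2 then gives $V(\theta_0)=V(\theta_0)+g$, a contradiction. ∎
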